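\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ELA}{\mathbb{A}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Est}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

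\begin{document}

\title[Entropic Language Automata]{Entropic Language Automata and the Lower Spectral Radius of Nonnegative Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An \emph{entropic language automaton} measures a system by applying a stack of aggregators to tuples of its traces and to the runs of a weighted transition system over them.
Each aggregator has a risk parameter $\theta$.
The parameters $-\infty$, $0$, and $+\infty$ give the infimum, expectation, and supremum used in quantitative language automata.
The other rational parameters give $\frac1\theta\log\E\,2^{\theta F}$, which can count traces and measure information.
We aggregate over a horizon $n$, divide by $n$, and take the upper or lower limit last.

We determine which stacks can be evaluated approximately on finite-state systems with rational data.
If no expectation lies in the scope of an aggregator with nonzero parameter, then both limits can be computed to any precision, whatever the number of alternations.
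For every other stack, no algorithm approximates them.
The positive half follows from a theorem about weighted automata: upper and lower exponential growth rates are computable for all sequences obtained from nonnegative rational series by sums, products, quotients, rational powers, and summation or maximization over a track.
In particular, the lower spectral radius of every finite set of nonnegative rational matrices can be computed to any precision, with no irreducibility or strict positivity assumption.
For matrices with signed entries this is known to be impossible.
Our algorithms do not decide exact thresholds, and we prove no complexity bounds.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A quantitative specification measures a behavior instead of accepting or rejecting it~\cite{CDH10}.
Many measurements concern a system as a whole, such as its worst-case load or the rate at which it leaks a secret.
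Henzinger, Kebis, Mazzocchi, and Sara\c{c}~\cite{HKMS25} introduced \emph{quantitative language automata} (QLAs) as a model for such quantitative hyperproperties.
A QLA combines the weights along a run, then the runs over a trace, and finally the traces of the system.
The main choices for the last two steps are infimum, supremum, and expectation.

Their study leaves three obstacles to a general verification method.
For long-run averages, evaluation is undecidable as soon as two different aggregators from this list meet.
The aggregators cannot count, so they miss the usual measures of information flow.
And there is a single trace variable; deeper alternation of aggregators is proposed in~\cite{HKMS25} as future work.

We address the three obstacles together.
Infimum, expectation, and supremum are the members $\theta=-\infty,0,+\infty$ of the family of \emph{entropic aggregators}
\[
	\E_\theta[F]=\tfrac1\theta\log\E\bigl[2^{\theta F}\bigr].
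\]
The remaining members are the ones that count.
An \emph{entropic language automaton} (ELA) applies any number of these aggregators, each to its own trace variable, and one more to the runs of a weighted transition system.
As is customary for entropies and for risk-sensitive control~\cite{HM72}, it aggregates over traces of length $n$ and passes to the long run afterwards.
This order differs from that of~\cite{HKMS25}, where the limit is taken along each run.

We ask whether the resulting value can be computed to any given precision.
It turns out that neither counting nor alternation prevents this.
The only obstruction is an expectation inside an aggregator that is not an expectation, and it disappears when the inner parameter is moved away from $0$ by any rational amount.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l||l|l}
parameters, outermost first & a quantity of this shape & approximation\\
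\hline\hline
$-\infty,\ +\infty$ & least growth of max-plus products & possible \cite{CD16,DGM17}\\
\hline
$-\infty,\ 1$ & lower spectral radius & possible (Cor.~\ref{cor:applications})\\
\hline
any nonzero parameters & privacy loss under the best schedule & possible (Thm.~\ref{thm:dichotomy})\\
\hline
zeros, then nonzero parameters & Kullback--Leibler rate & possible (Thm.~\ref{thm:dichotomy})\\
\hline
a nonzero parameter before a zero & best expected payoff of a schedule & impossible (Thm.~\ref{thm:dichotomy})
\end{tabular}
\medskip
\caption{Approximate evaluation on finite-state inputs with rational data. The lower spectral radius is that of nonnegative matrices.}
\label{tbl:results}
\end{table}

\para{Contribution and Overview.}
Our main result is Theorem~\ref{thm:series}.
Start from weighted automata over the nonnegative rationals, and close under sums, products, rational powers (negative ones included), and summation or maximization over a track.
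Then upper and lower exponential growth rates remain computable, also in expectation over a finite Markov chain.
Corollary~\ref{cor:applications} deduces that the lower spectral radius of nonnegative rational matrices is computable.
Theorem~\ref{thm:dichotomy} classifies all stacks of entropic aggregators, as summarized in Table~\ref{tbl:results}.

Section~\ref{sec:framework} gives the definitions, Section~\ref{sec:applications} gives examples, and Section~\ref{sec:problems} states the results.
Section~\ref{sec:evaluation} treats nonzero parameters, and Section~\ref{sec:expectation} treats expectations.
The proof approximates the logarithm of every expression by a function $w\mapsto\min_X\A(w,X)$, where $\A$ is a max-plus automaton.
It has three main ingredients.

First, we remove counting (Section~\ref{sec:counting}).
Up to a small error per letter, a long word can affect such a function in only boundedly many ways.
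A sum over exponentially many words therefore becomes an optimization with an entropy bonus that an automaton can compute.

Second, we remove alternation (Sections~\ref{sec:summaries} and~\ref{sec:alternation}).
Rounding along a balanced decomposition of a word loses a little at each of $\log n$ scales, which is too much.
Instead, we annotate the word over a fixed alphabet so that an automaton can tell, approximately and at all scales at once, which weights are achievable on each factor.
A max-plus automaton can audit this annotation, and this lets us exchange a minimum with a maximum.

Third, we handle an outermost expectation (Section~\ref{sec:outer}).
After a suitable parsing of the random trace, concentration of measure lets us replace the parameter $0$ by a small positive one.

\para{Related Work.}
The closest earlier result is due to Colcombet and Daviaud~\cite{CD16}, who showed that distance automata can be compared approximately.
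Daviaud, Guillon, and Merlet~\cite{DGM17} observed that this approximates the least growth rate of products of max-plus matrices, and proved that its exact computation is undecidable.
These works concern one alternation and no counting.
Section~\ref{sec:rates} is a variant of the argument of~\cite{CD16}, recast in the form we need, and we claim no novelty for its idea.
Michaliszyn and Otop~\cite{MO20} approximate the expected value of nondeterministic limit-average automata.
Meyerovitch and Young~\cite{MY26} compute a special max--min rate exactly, the covering radius of a primitive sofic shift.

The lower spectral radius was introduced by Gurvits~\cite{Gur95} and governs the stabilizability of switched linear systems.
Tsitsiklis and Blondel~\cite{TB97} proved that no algorithm approximates it for integer matrices.
It is also discontinuous~\cite{BM15}.
For nonnegative matrices there are methods based on conic programming and on invariant polytopes~\cite{PJB10,GP13}, whose guarantees rest on further hypotheses, such as a second invariant cone strictly inside the orthant.
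Maiale~\cite{Mai26} studies bounds for the continuous-time analogue.
We know of no earlier algorithm that works for all nonnegative rational matrices.

Counting in hyperproperties appears in~\cite{FHT18}, where the number of traces is compared with a fixed bound.
Nested measure-based quantifiers appear in~\cite{AT26}, where they are verified statistically.
Boundedness of the ratio of two labeled Markov chains is undecidable~\cite{CKMP22}, whereas our results approximate its exponential rate.
Our negative result is a short reduction from the gap theorem for probabilistic automata~\cite{CL89,MHC03}, which is used in the same way in~\cite{HKMS25}.
Two techniques are borrowed from other fields.
The removal of counting is a form of the method of types~\cite{Csi98}, and the stopping intervals of Section~\ref{sec:summaries} follow the corona construction of harmonic analysis~\cite{DS93}.

\section{Definitional Framework}\label{sec:framework}

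Logarithms are to base $2$, and all numbers in inputs are rational.
Alphabets are finite and nonempty.
We identify a tuple of words of equal length with a word over the product alphabet, and call its components \emph{tracks}.
An \emph{interval} of a word is a nonempty set of consecutive positions.
Distances between vectors refer to the maximum norm unless another norm is indicated.
A real number that depends on an input is \emph{computable} if one algorithm, given the input and a rational $\eps>0$, approximates it within $\eps$.

\subsection{Entropic Language Automata}

A \emph{Markov chain} has finitely many states, an initial state, and transitions that carry a letter and a positive probability.
The probabilities leaving each state sum to $1$.
Several transitions may carry the same letter, so the states are hidden.

A \emph{finite-state generator} $G$ over $\Sigma$ is a Markov chain or a B\"uchi automaton with nonempty language.
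It gives each finite word $u$ a \emph{mass} $G(u)$.
For a Markov chain, this is the probability that the trace starts with $u$.
For a B\"uchi automaton, it is $1$ if $u$ is a prefix of an accepted word, and $0$ otherwise.

\para{Aggregators.}
Let $m$ be a nonnegative, nonzero mass function on a finite set, and let $F$ be a real function on that set.
For $\theta\in\QQ\setminus\{0\}$, define
\[
	\E_\theta[F]=\frac1\theta\log\sum_u m(u)\,2^{\theta F(u)},\qquad
	\E_{+\infty}[F]=\max_{m(u)>0}F(u),\qquad
	\E_{-\infty}[F]=\min_{m(u)>0}F(u).
\]
If $m$ is a probability distribution, let $\E_0[F]=\sum_u m(u)F(u)$.
We call $\theta$ the \emph{risk parameter}.

\para{Syntax and Semantics.}
As in~\cite{HKMS25}, a \emph{weighted labeled transition system} $\T$ has finitely many states, an initial state, and for each state and letter a probability distribution over finitely many weighted transitions.
The weight $\wt(\rho)$ of a finite run is the sum of its weights, and its mass is the product of its probabilities.

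An \emph{entropic language automaton} is a tuple $\ELA=(\theta_1,\dots,\theta_{k+1},\T)$, where $\T$ is over $\Sigma^k$ and $\theta_i\in\QQ\cup\{\pm\infty\}$.
The sequence $\theta_1,\dots,\theta_{k+1}$ is its \emph{stack}.
For a generator $G$, let
\[
	\ELA_n(G)=\E_{\theta_1}^{w_1}\cdots\E_{\theta_k}^{w_k}\,\E_{\theta_{k+1}}^{\rho}\bigl[\wt(\rho)\bigr].
\]
Here each $w_i$ ranges over $\Sigma^n$ with the masses given by $G$, and $\rho$ ranges over the runs of $\T$ on $(w_1,\dots,w_k)$.
If one of $\theta_1,\dots,\theta_k$ is $0$, then $G$ must be a Markov chain.
The \emph{upper value} and the \emph{lower value} of $\ELA$ on $G$ are the upper and lower limits of $\ELA_n(G)/n$.

\subsection{Series Expressions}

A \emph{nonnegative rational series} is a function $a_1\cdots a_n\mapsto\alpha M_{a_1}\cdots M_{a_n}\beta$ on $\Sigma^+$, where the row vector $\alpha$, the matrices $M_a$, and the column vector $\beta$ have nonnegative rational entries.
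Examples are the indicator functions of regular languages and the masses of words and runs defined above.

\emph{Series expressions} are built from nonnegative rational series by four kinds of operations:
\begin{enumerate}[(i)]
	\item pointwise sum and product;
	\item pointwise powers $s^r$ with $r\in\QQ$, where $0^r=0$ for every $r$;
	\item \emph{renaming}, that is, precomposition with a letter-to-letter map, which can add or permute tracks;
	\item for $s$ over $\Sigma\times\Delta$, the functions $w\mapsto\sum_Z s(w,Z)$ and $w\mapsto\max_Z s(w,Z)$, where $Z$ ranges over $\Delta^{|w|}$.
\end{enumerate}
The least nonzero value along a track is $(\max_Z s^{-1})^{-1}$.
Once all tracks are aggregated, the alphabet has one letter and the expression is a sequence of numbers.

By induction, the language $\{w\mid s(w)>0\}$ is effectively regular.
We write $\Log s$ for the function that equals $\log s$ on this language and $0$ elsewhere.

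\subsection{Max-Plus Automata and Tame Functions}

A \emph{max-plus automaton} $\A$ is a nondeterministic finite automaton with rational weights in which every nonempty word has an accepting run.
Its value $\A(v)$ is the largest weight of an accepting run on $v$.
Let $M(v)(p,q)$ be the largest weight of a run on $v$ from $p$ to $q$, or $-\infty$ if there is none.
Then $M(vv')=M(v)\otimes M(v')$ for the max-plus product $\otimes$.
Moreover, $\A(v)=\val M(v)$, where $\val$ takes the largest entry from an initial to a final state.

The \emph{support} of a matrix is the set of pairs where it is finite.
Scalars act on the finite entries only.
The distance $\|U-U'\|$ is the largest absolute difference of finite entries if the supports agree, and $\infty$ otherwise.

A property of words with marked positions or labelings is \emph{definable} if a monadic second-order formula expresses it.
A map with finitely many values is definable if each of its fibers is.
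By B\"uchi's theorem~\cite{Buc60}, definable properties are effectively regular.
We use the following consequence.
Suppose that each word has a nonempty definable family of labelings of its positions, by numbers from a fixed finite subset of $\QQ$.
Then the largest sum of such a labeling is computed by a max-plus automaton.

A function $f\colon\Sigma^+\to\RR$ is \emph{tame} if, given a rational $\eps>0$, we can compute a max-plus automaton $\A$ over some alphabet $\Sigma\times\Xi$ and a constant $c$ such that
\[
	\Bigl|f(w)-\min_{X\in\Xi^{|w|}}\A(w,X)\Bigr|\le\eps|w|+c\qquad\text{for all }w\in\Sigma^+.
\]
All closure properties of tame functions in this paper are effective.

\begin{lem}\label{lem:basic}
Tame functions are closed under sum, pointwise maximum, multiplication by nonnegative rationals, renaming, and minimization over a track.
If $f$ is tame, then so is every function at a known bounded distance from $f$, and so is the function that equals $f$ on a given regular language and $\beta|w|$ elsewhere, for $\beta\in\QQ$.
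Moreover, we can compute $C$ with $|f(w)|\le C|w|$ for all $w$.
\end{lem}
\begin{proof}
For sum and maximum, give the two automata separate tracks $X$ and take their product or union.
For minimization, move the minimized track into $X$.
For the case distinction, run a deterministic automaton for the language in parallel.
The bound $C$ comes from the automaton for $\eps=1$.
The other claims are immediate.
\end{proof}

\section{Applications of Entropic Language Automata}\label{sec:applications}

We describe four system-wide quantities.
The first is given by an ELA, and the others are most easily written as series expressions.

\para{Risk-Sensitive Scheduling.}
Let $\T$ model a randomized server, with scheduling decisions as letters and costs as weights, and let $G$ generate the permitted schedules.
The stack $(-\infty,0)$ gives the least expected cost per step of a schedule fixed in advance.
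The stack $(-\infty,\theta)$ with $\theta>0$ gives the risk-averse version~\cite{HM72}.
We will see that the second can be approximated for every rational $\theta>0$, while the first cannot.

\para{Deniability and the Lower Spectral Radius.}
Let $(M_a)_{a\in\Sigma}$ be nonnegative square matrices of the same size, and let $s(a_1\cdots a_n)$ be the sum of the entries of $M_{a_1}\cdots M_{a_n}$.
Their \emph{lower spectral radius} is
\[
	\check\varrho=\lim_{n\to\infty}\ \min_{w\in\Sigma^n}s(w)^{1/n}.
\]
The limit exists because $s$ is submultiplicative.
If $M_a$ counts the transitions of a system that produce the observation $a$, then $s(w)$ counts the executions that explain $w$.
So $\log\check\varrho$ is the number of bits per step that remain hidden under the most revealing observation.

\para{Distinguishing Two Implementations.}
Let $\M$ and $\M'$ be Markov chains such that $\M(w)>0$ implies $\M'(w)>0$.
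Their \emph{R\'enyi divergence} of order $\alpha$ at horizon $n$ is
\[
	\E^w_{\alpha-1}\bigl[\log(\M(w)/\M'(w))\bigr],
\]
where $w\in\Sigma^n$ is drawn from $\M$.
The order $1$ gives the Kullback--Leibler divergence, and the order $\infty$ gives the largest log-likelihood ratio.

\para{Privacy under the Best Schedule.}
A finite-state probabilistic transducer reads a schedule $c$ and a secret $x$ in lockstep, and emits a word $y$ of the same length with probability $p(c,x,y)$.
Let $\sim$ be a reflexive regular relation on secrets of equal length, such that related secrets have the same possible outputs under each schedule.
The \emph{least privacy loss} at horizon $n$ is
\[
	\min_c\ \max_{x\sim x'}\ \max_y\ \log\frac{p(c,x,y)}{p(c,x',y)},
\]
where $y$ ranges over the possible outputs.
The denominator is a sum over hidden runs, and acts as an aggregator with a negative parameter.
So this quantity involves both counting and two alternations.

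\section{Problems on Entropic Language Automata}\label{sec:problems}

We study the following problem for each stack.

\begin{description}
	\item[Approximate Evaluation] Given an ELA with this stack, a finite-state generator, and a rational $\eps>0$, compute the upper and the lower value within $\eps$.
\end{description}

Our algorithms give slightly more.
A real sequence $(x_n)$ \emph{has computable rates} if, given a rational $\eps>0$, we can compute a period $p$ and rationals $r_0,\dots,r_{p-1}$ with
\[
	\limsup_{n\to\infty}\,\bigl|x_n/n-r_{n\bmod p}\bigr|\le\eps .
\]
In that case $\max_i r_i$ and $\min_i r_i$ are within $\eps$ of the upper and lower limits of $x_n/n$.
To show that a sequence has computable rates, it suffices to construct, for each $\eps$, a sequence with computable rates at distance at most $\eps n+o(n)$ from it.

\begin{thm}\label{thm:series}
Consider a series expression $s$ and a Markov chain $\M$ over the same alphabet.
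The sequence $\sum_{|w|=n}\M(w)\Log s(w)$ has computable rates, uniformly in $s$ and $\M$.
In particular, over a one-letter alphabet $\{a\}$, the sequence $\Log s(a^n)$ has computable rates.
\end{thm}

\begin{cor}\label{cor:applications}
For inputs with rational data, the following are computable.
\begin{enumerate}[(i)]
	\item The lower spectral radius of any nonempty finite set of nonnegative square matrices of the same size.
	\item The upper and lower rates of the R\'enyi divergence of any order in $\QQ_{>0}\cup\{\infty\}$, for Markov chains $\M,\M'$ such that $\M(w)>0$ implies $\M'(w)>0$.
	\item The upper and lower rates of the least privacy loss, under the assumptions of Section~\ref{sec:applications}.
\end{enumerate}
\end{cor}
\begin{proof}
(i) Since $\{w\mid s(w)>0\}$ is effectively regular, we can decide whether some product vanishes.
If one does, then $\check\varrho=0$.
Otherwise, apply Theorem~\ref{thm:series} to $(\max_w s(w)^{-1})^{-1}$ to compute $\log\check\varrho$.

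(ii) For $\alpha\notin\{1,\infty\}$, use $(\sum_w\M(w)^\alpha\M'(w)^{1-\alpha})^{1/(\alpha-1)}$.
For $\alpha=\infty$, use $\max_w\M(w)\M'(w)^{-1}$.
For $\alpha=1$, use the series $\M\cdot(\M')^{-1}$ and the chain $\M$.

(iii) Let $t(c)=\max_{x,x',y}[x\sim x']\,p(c,x,y)\,p(c,x',y)^{-1}$, which is at least $1$, and use $(\max_c t(c)^{-1})^{-1}$.
\end{proof}

\begin{thm}\label{thm:dichotomy}
Consider a stack $\theta_1,\dots,\theta_{k+1}$.
\begin{enumerate}[(i)]
	\item If there are no $i<j$ with $\theta_i\ne0$ and $\theta_j=0$, then approximate evaluation is solvable, by one algorithm for all such stacks.
	\item Otherwise, no algorithm computes the upper or the lower value within $1/3$, even if the weights lie in $\{-1,0,1\}$ and the generator emits independent uniform letters.
\end{enumerate}
\end{thm}

We prove both theorems in Section~\ref{sec:expectation}.

\section{Solving Evaluation}\label{sec:evaluation}

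In this section, we show that tame sequences have computable rates, and that $\Log s$ is tame for every series expression $s$.
The two closure properties missing from Lemma~\ref{lem:basic} are summation over a track and negation.

\subsection{Rates of Tame Functions}\label{sec:rates}

Consider a finite transition system with state set $Q$.
The \emph{support} of a word is the relation that contains $(p,q)$ if some run on the word leads from $p$ to $q$.
By Simon's theorem~\cite{Sim90}, every nonempty word has a \emph{factorization tree} of height at most $H=9\cdot2^{|Q|^2}$, in the following sense.
The nodes are intervals, the root is the whole word, and the leaves are single positions.
Each inner node is the concatenation of its children.
It either has two children or is \emph{wide}, meaning that it has more than two children, all with the same idempotent support $e$.

An idempotent relation $e$ is transitive.
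On the states $p$ with $(p,p)\in e$, the condition $(p,q),(q,p)\in e$ defines an equivalence relation.
We call its classes the \emph{classes} of $e$.
The next lemma says that runs rarely change class, and that within a class they can be redirected cheaply.

\begin{lem}\label{lem:blocks}
Consider a wide node $\nu$ with idempotent $e$, and an integer $K\ge2$.
\begin{enumerate}[(i)]
	\item Let $q_0,\dots,q_m$ be states with $(q_{i-1},q_i)\in e$ for all $i$.
	Each class occupies a contiguous range of indices.
	For all but at most $|Q|$ indices $i$, the states $q_{i-1}$ and $q_i$ lie in a common class.
	\item We can group the children of $\nu$ into consecutive \emph{blocks} of at most $K$ children, and select children called \emph{joints} of total length at most $2|\nu|/K$, with the following property.
	Let $b$ be an \emph{inner} block, that is, neither the first nor the last one, and let $S$ be a class.
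	Every run on $b$ from $S$ to $S$ can be changed, on the joints in $b$ alone, so that it starts and ends in prescribed states of $S$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Contiguity follows from transitivity.
If $q_{i-1}$ and $q_i$ lie in no common class, then $(q_i,q_{i-1})\notin e$, so $q_{i-1}$ never occurs again.

(ii) For a residue $r$ modulo $K$, cut between the $i$th and the next child whenever $i\equiv r$.
Let the joints be the children adjacent to a cut.
Each child is a joint for at most two residues, so some residue gives total length at most $2|\nu|/K$.
The first and last children of an inner block are distinct joints.
By (i), a run from $S$ to $S$ is in $S$ at every boundary between children.
Since $S\times S\subseteq e$, we can replace its parts on these two joints as required.
\end{proof}

Now fix a max-plus automaton with weights in $[0,1]$.
Following~\cite{CD16}, we replace long matrix products by sums.
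Let $U$ be a matrix with idempotent support $e$, associated with a word of length $\ell$.
Its \emph{flattening} $\widehat U$ has support $e$ and the entries
\[
	\widehat U(p,q)=
	\begin{cases}
		\max\{U(p',q')\mid p',q'\in S\} & \text{if $p$ and $q$ lie in a common class $S$,}\\
		\ell & \text{for all other $(p,q)\in e$.}
	\end{cases}
\]
An \emph{estimate tree} for a word $v$ decomposes $v$ into factors and gives each node a matrix.
A leaf is a letter $a$ and has the matrix $M(a)$.
A \emph{product node} has two children and the matrix $U_1\otimes U_2$.
A \emph{sum node} has $m\ge1$ children with the same idempotent support, and its matrix is the entrywise sum $\widehat U_1+\dots+\widehat U_m$.
By induction, the matrix of a factor $u$ has the support of $M(u)$, and its finite entries lie in $[0,|u|]$.

\begin{lem}\label{lem:estimates}
The root matrix $U$ of every estimate tree for $v$ satisfies $U\ge M(v)$.
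Given $\eps>0$, we can compute $h$ such that every nonempty word $v$ has an estimate tree of height at most $h$ with $\|U-M(v)\|\le\eps|v|$.
\end{lem}
\begin{proof}
The first claim follows by induction.
At a sum node, a run between two states of a class stays in this class at the boundaries of the children, and every run weighs at most its length.

For the second claim, fix $K\ge2$ and let $\delta=(|Q|+2)/K$.
We show that a word with a factorization tree of height at most $j$ has an estimate tree of height at most $3Kj$ with error at most $j\delta$ per letter.
Leaves and binary nodes are immediate.

Let the root be wide, and form its blocks.
Combine the estimate trees of the children in each block by product nodes.
The error on each block is then at most $(j-1)\delta$ per letter.
Call a block \emph{single} if it contains position $1$ or a position $\lceil t|v|/K\rceil$ with $1\le t\le K$.
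There are at most $K+1$ single blocks, and they include the first and the last block.
The other blocks form at most $K$ maximal \emph{stretches}, each of length at most $|v|/K$.
Put a sum node above each stretch, and combine the stretches and single blocks by product nodes.
The height grows by at most $3K$.

Take a finite entry $U(p,q)$ of the result.
Choose states at the boundaries of the stretches and single blocks that attain it in the max-plus product.
By Lemma~\ref{lem:blocks}(i), at most $|Q|$ stretches have end states in no common class.
Together they overestimate the true entries by at most $|Q||v|/K$.
Consider any other stretch, with end states in a class $S$.
On each of its blocks, take a heaviest run from $S$ to $S$.
By Lemma~\ref{lem:blocks}(ii), these runs can be joined into one run between the two end states, losing at most the length of the joints.
Hence
\[
	U(p,q)\le M(v)(p,q)+(j-1)\delta|v|+(|Q|+2)|v|/K .
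\]
This proves the inductive claim.
Choose $K\ge(|Q|+2)H/\eps$ and $h=3KH$.
\end{proof}

Estimate trees of bounded height can be described in Presburger arithmetic.
Recall that the Presburger-definable subsets of $\NN^d$ are effectively the semilinear ones~\cite{GS66}, and that the nonempty finite sums of elements of a semilinear set form an effectively semilinear set.

\begin{prop}\label{prop:rates}
If $f$ is tame over the alphabet $\{a\}$, then $f(a^n)$ has computable rates.
\end{prop}
\begin{proof}
It suffices to treat $x_n=\min_{|v|=n}\A(v)$ for a max-plus automaton $\A$.
After an increasing affine change of the weights, they lie in $[0,1]$.
Let $D$ be their common denominator.

For each support and each $j$, consider the vectors $(|v|,DU)$, restricted to their finite entries, where $U$ has this support and is the root matrix of an estimate tree of height at most $j$ for some word $v$.
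These sets are effectively semilinear, by induction on $j$.
Indeed, $\otimes$ and flattening are Presburger-definable, and sum nodes form nonempty finite sums.

Take $h$ from Lemma~\ref{lem:estimates}, and let $g(n)$ be the least value $\val U$ over all trees of height at most $h$ for words of length $n$.
Then $x_n\le g(n)\le x_n+\eps n$.
The function $Dg$ is Presburger-definable.
So it is eventually affine on each residue class of a computable period, with computable slopes.
\end{proof}

\subsection{Removing Counting}\label{sec:counting}

We now turn a sum over a track into a minimum.
Cut the word into long pieces, and group the terms of the sum by the rounded behavior of each piece.
The number of behaviors does not grow with the length of the pieces.
So there are few groups, and the largest group determines the rate.

\begin{prop}\label{prop:counting}
If $f$ is tame over $\Sigma\times\Delta$, then $g(w)=-\log\sum_{Z\in\Delta^{|w|}}2^{-f(w,Z)}$ is tame.
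\end{prop}
\begin{proof}
Changing all values $f(w,Z)$ by at most $t$ changes $g(w)$ by at most $t$.
So we may assume $f(w,Z)=\min_X\A(w,Z,X)$.

Fix $\eps>0$ and an integer $L$.
Cut a word of length $n$ into $m=\lceil n/L\rceil$ pieces of length $L$, the last one possibly shorter.
The \emph{type} of a piece $(u,z)$ is the set of all matrices $\lfloor M(u,z,x)/(\eps L)\rfloor$, where $x$ ranges over the words of length $|u|$.
Their finite entries are integers bounded in terms of $\A$ and $\eps$.
So the number of types has a computable bound $T$ that is independent of $L$.
Choose $L\ge(1+\log T)/\eps$.

For fixed $w$, call $Z$ and $Z'$ \emph{equivalent} if $(w,Z)$ and $(w,Z')$ have the same sequence of types.
In that case, for each $X$ we can choose $X'$ piece by piece with the same rounded matrices, and conversely.
Therefore $|f(w,Z)-f(w,Z')|\le\eps Lm$.
Let $N(w,Z)$ be the size of the equivalence class of $Z$, and let
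\[
	b(w)=\max_Z N(w,Z)\,2^{-f(w,Z)}.
\]
Each class contributes at most $b(w)$ to the sum, as we see by taking its member with the least value of $f$.
There are at most $T^m$ classes.
The class of a maximizing $Z$ contributes at least $2^{-\eps Lm}b(w)$.
Hence $|g(w)+\log b(w)|\le(\eps L+\log T)m$.

Finally, $N(w,Z)=\prod_i N(u_i,z_i)$, where $N(u,z)$ counts the words $z'$ for which $(u,z')$ has the type of $(u,z)$.
The function $\B(w,Z)=-\sum_i\lfloor\log N(u_i,z_i)\rfloor$ is computed by a max-plus automaton that buffers one piece.
It is within $m$ of $-\log N(w,Z)$.
Thus
\[
	\Bigl|g(w)-\min_{Z,X}\bigl(\A(w,Z,X)+\B(w,Z)\bigr)\Bigr|\le(\eps L+\log T+1)m\le2\eps(n+L).\qedhere
\]
\end{proof}

\subsection{Convex Summaries of Runs}\label{sec:summaries}

To negate a tame function, we need to describe the average weight vectors that runs can achieve, on all intervals of a word at once.
These sets are not convex, and they vary with the scale.
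The next lemma covers them by convex pieces that a finite automaton can read off an annotation.
The idea is to select a family of \emph{landmark} intervals whose total length is linear.
An interval close to a landmark of comparable size is described by a table.
All other intervals are either homogeneous or confined to a small set of positions.

\begin{lem}\label{lem:summaries}
Consider a finite transition system $\N$ over $\Sigma$ with weights in $([0,1]\cap\QQ)^d$, and a rational $\eps>0$.
We can compute an alphabet $\Gamma$ and a definable map that assigns to each word $(w,Y)$ over $\Sigma\times\Gamma$, each interval $I$, and each run $\rho$ of $\N$ on the factor of $w$ at $I$, one of finitely many nonempty rational polytopes $P(\rho)\subseteq[0,1]^d$.
The map has the following property.

For every $w\in\Sigma^n$ there are $Y\in\Gamma^n$ and a set $B$ of at most $\eps n$ positions such that, for all $I$ and $\rho$, and with $\eta(I)=\eps|I|+|I\cap B|$:
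\begin{enumerate}[(a)]
	\item $\wt(\rho)$ is within $\eta(I)$ of a point of $|I|\,P(\rho)$;
	\item every point of $|I|\,P(\rho)$ is within $\eta(I)$ of the weight of a run on $I$ with the same first and last states as $\rho$.
\end{enumerate}
\end{lem}

We use the Shapley--Folkman lemma~\cite{Sta69}: for nonempty sets $V_i\subseteq\RR^d$, every point of $\sum_i\conv V_i$ can be written as $\sum_i z_i$ with $z_i\in\conv V_i$ for all $i$, and $z_i\in V_i$ for all but at most $d$ indices.

\begin{proof}
Let $Q$ be the state set of $\N$, and let $K>|Q|+3$ be an integer that we fix at the end.
The notation $O(\cdot)$ hides computable factors that depend only on $d$ and $|Q|$.
The \emph{rounded average} of a run is its weight divided by its length, with each coordinate rounded down to a multiple of $1/K$.

\para{Step 1: profiles.}
Fix a factorization tree of $w$ of height at most $H$, with blocks and joints at each wide node as in Lemma~\ref{lem:blocks}.
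For a block $b$ of a node with idempotent $e$, and a class $S$ of $e$, let $V_S(b)$ be the set of rounded averages of the runs on $b$ from $S$ to $S$.
This set is nonempty.
The \emph{profile} of $b$ consists of $e$ and all sets $V_S(b)$.

Label each position by the list that gives, for each depth, the profile of the block that contains the position in the wide node at that depth, or a blank if there is no such node.
These labels belong to a finite set $\Lambda$ that does not depend on $w$.
For an interval $J$, let $\pi_J$ be the distribution of the labels in $J$.

\para{Step 2: stops.}
Halve $[1,n]$ recursively, as evenly as possible, down to single positions.
Call the resulting intervals \emph{dyadic}.
We select some of them as \emph{stops}, from the top down.
The whole word is a stop.
Another dyadic interval $R$ is a stop if $\|\pi_R-\pi_T\|_1>1/K$, where $T$ is the smallest stop that strictly contains $R$.

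Partition a stop $T$ into the maximal stops strictly inside it and the remaining single positions.
Summing over the parts $R$ gives the variance identity
\[
	\sum_R|R|\,\|\pi_R-\pi_T\|_2^2=\sum_R|R|\,\|\pi_R\|_2^2-|T|\,\|\pi_T\|_2^2 .
\]
Now sum over all stops $T$.
Each position is a remaining position of exactly one stop, so the right side telescopes to at most $n$.
Each stop $R$ other than the whole word contributes at least $|R|/(K^2|\Lambda|)$ to the left side.
Hence the stops have total length at most $(1+K^2|\Lambda|)n$.

\para{Step 3: landmarks and the annotation.}
The \emph{landmarks} are the nodes of the factorization tree, the blocks, and the stops.
Their total length is at most $Nn$, where $N=2H+2+K^2|\Lambda|$.
Put $L=KN$.

The \emph{zone} of a landmark $F$ consists of all positions within distance $L|F|$ of $F$, so its length is at most $3L|F|$.
Cut the zone, from the left, into \emph{cells} of length $\lceil|F|/L^2\rceil$, leaving a remainder shorter than a cell.
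There are at most $3L^3$ cells.

Let $B$ be the union of three sets.
\begin{enumerate}[(1)]
	\item The joints of all wide nodes. They cover at most $2Hn/K$ positions.
	\item For each landmark $F$, all intervals of length at most $|F|/L$ that meet both $F$ and its complement. They cover at most $4Nn/L=4n/K$ positions.
	\item The \emph{crowded} positions, which lie in more than $3LNK$ zones. There are at most $n/K$ of them.
\end{enumerate}
Thus $|B|\le(2H+5)n/K$.

We \emph{keep} a zone if it contains a position that is not crowded.
A kept zone that contains a crowded position also contains the nearest uncrowded position on its left or the nearest one on its right.
So every position lies in at most $6LNK$ kept zones.
By greedy coloring from left to right, the kept zones fit on $6LNK$ tracks, each holding pairwise disjoint zones.

The annotation $Y$ records the factorization tree, depth by depth, with its idempotents and blocks.
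It also records each kept zone on its track, with the following data:
\begin{itemize}
	\item the boundaries of the zone, of its landmark, and of its cells;
	\item for each cell $C$ and all $p,q\in Q$, the set $V_{p,q}(C)$ of rounded averages of the runs on $C$ from $p$ to $q$;
	\item whether the landmark is a stop $T$, and if so, a distribution within $1/K$ of $\pi_T$ in $\|\cdot\|_1$, taken from a fixed finite set of rational distributions.
\end{itemize}
All this fits in a computable alphabet $\Gamma$ that does not depend on $w$.

\para{Step 4: the polytopes.}
We define $P(\rho)$ by the first case that applies.

\emph{Case 1: $|I|\le L$.}
Let $P(\rho)=\{\wt(\rho)/|I|\}$.

\emph{Case 2: a recorded zone contains $I$, and $I$ contains at least $K$ of its cells.}
Take such a zone on the first possible track.
Let $C_1,\dots,C_m$ be its cells inside $I$, and let $p_0,\dots,p_m$ be the states of $\rho$ at their boundaries.
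Let
\[
	P(\rho)=\frac1m\sum_{i=1}^m\conv V_{p_{i-1},p_i}(C_i).
\]

\emph{Case 3: otherwise.}
Let $\nu$ be the lowest node that contains $I$, and let $\pi$ be the distribution of the smallest recorded stop that contains $I$.
Suppose that $\nu$ is wide with idempotent $e$.
For a class $S$ of $e$ and $\lambda\in\Lambda$, let $V_S(\lambda)$ be the set for $S$ in the entry of $\lambda$ at the depth of $\nu$, or $\{0\}$ if this entry is not a profile for $e$.
Let $b_1,\dots,b_m$ be the blocks of $\nu$ that meet $I$, without the first and the last of them.
These are inner blocks and lie inside $I$.
Let $q_0,\dots,q_m$ be the states of $\rho$ at their boundaries, and let $S_1,\dots,S_r$ be the classes that these states visit, in order.
Let
\[
	P_S=\sum_{\lambda\in\Lambda}\pi(\lambda)\conv V_S(\lambda),\qquad
	P(\rho)=\conv\bigl(P_{S_1}\cup\dots\cup P_{S_r}\bigr).
\]

If the annotation is malformed or lacks the required data, or if the prescribed set is empty, let $P(\rho)=[0,1]^d$.
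In every case, the polytope is determined by boundedly many finite pieces of data, each definable from $w$, $Y$, $I$, and $\rho$.
So the map is definable and has finitely many values.

\para{Step 5: correctness in Cases 1 and 2.}
From now on, $Y$ is the annotation of Step~3.
If $I\subseteq B$, then $\eta(I)\ge|I|$, and (a) and (b) are trivial.
So assume $I\not\subseteq B$.
Case~1 is exact.

In Case~2, the cells have equal length and cover all but a fraction $2/K$ of $I$.
So the average weight of any run on $I$ is within $3/K$ of the mean of its rounded averages on the cells.
This gives (a) with error $3|I|/K$.
By the Shapley--Folkman lemma, a point of $P(\rho)$ is within $d/m\le d/K$ of a point $\frac1m\sum_iz_i$ with $z_i\in V_{p_{i-1},p_i}(C_i)$.
On each $C_i$, replace $\rho$ by a run from $p_{i-1}$ to $p_i$ with rounded average $z_i$.
This gives (b) with error $(d+3)|I|/K$.

\para{Step 6: homogeneity in Case 3.}
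We claim that
\begin{equation}\label{eq:separated}
	\text{every landmark that meets $I$ contains $I$ or is shorter than $|I|/L$.}
\end{equation}
Suppose that $F$ meets $I$, does not contain $I$, and satisfies $|F|\ge|I|/L$.
Then the zone of $F$ contains $I$, and it is kept because $I\not\subseteq B$.
By part (2) of $B$, we have $|I|>|F|/L$.
As $|I|>L$, the cells of this zone are shorter than $|I|/L+1<2|I|/L$.
So $I$ contains more than $L/2-2\ge K$ of them, and Case~2 would apply.
This proves~\eqref{eq:separated}.

No child of $\nu$ contains $I$, so more than $L$ children meet $I$ by~\eqref{eq:separated}.
Hence $\nu$ is wide, and no block of $\nu$ contains $I$.
By~\eqref{eq:separated} again, all blocks of $\nu$ that meet $I$ are shorter than $|I|/L$.
In particular $m\ge L-2>|Q|$, so $1\le r<m$ by Lemma~\ref{lem:blocks}(i).

Let $T$ be the smallest stop that contains $I$.
Its zone is kept, so $\|\pi-\pi_T\|_1\le1/K$.
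Let $R\subseteq I$ be dyadic with $|R|\ge|I|/L$.
By~\eqref{eq:separated}, the smallest stop that contains $R$ also contains $I$, and therefore equals $T$.
Thus $\|\pi_R-\pi\|_1\le2/K$.
Every interval $J\subseteq I$ is a disjoint union of such intervals $R$ and at most $8|I|/L$ further positions.
Consequently $|J|\,\|\pi_J-\pi\|_1=O(|I|/K)$.

Let $J$ be a union of consecutive blocks among $b_1,\dots,b_m$, and let $S$ be a class.
Grouping equal convex summands gives
\[
	\sum_{b\subseteq J}|b|\conv V_S(b)=\sum_\lambda|J|\,\pi_J(\lambda)\conv V_S(\lambda).
\]
Hence, in the Hausdorff distance,
\begin{equation}\label{eq:flat}
	\sum_{b\subseteq J}|b|\conv V_S(b)\quad\text{is within $O(|I|/K)$ of}\quad|J|\,P_S .
\end{equation}

\para{Step 7: correctness in Case 3.}
For (a), let $J_t$ be the union of the blocks $b_i$ that $\rho$ crosses from $S_t$ to $S_t$.
By Lemma~\ref{lem:blocks}(i), each $J_t$ is empty or an interval, and together they cover all but $O(|I|/K)$ positions of $I$.
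By~\eqref{eq:flat}, $\wt(\rho)$ is within $O(|I|/K)$ of $\sum_t|J_t|P_{S_t}$, and hence of $|I|P(\rho)$.

For (b), write a point of $P(\rho)$ as a convex combination $\sum_t\alpha_tz_t$ with $z_t\in P_{S_t}$.
The blocks are short and $m>r$.
So there are indices $1=i_0<i_1<\dots<i_r=m$ such that the union $J_t$ of the blocks strictly between $b_{i_{t-1}}$ and $b_{i_t}$ has length within $O(|I|/K)$ of $\alpha_t|I|$.
By~\eqref{eq:flat} and the Shapley--Folkman lemma, there are runs from $S_t$ to $S_t$ on the blocks of $J_t$ whose total weight is within $O(|I|/K)$ of $|J_t|z_t$.

Choose $s_t\in S_t$ among $q_0,\dots,q_m$.
By Lemma~\ref{lem:blocks}(ii), we can make each of these runs start and end in $s_t$.
Over all $t$, this changes the weight by at most $|I\cap B|$, because $B$ contains the joints.
The pairs $(q_0,s_1),(s_1,s_2),\dots,(s_r,q_m)$ belong to $e$.
So the blocks $b_{i_0},\dots,b_{i_r}$ carry runs that connect all the pieces.
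Outside $b_1,\dots,b_m$, follow $\rho$.
The resulting run has the end states of $\rho$, and its weight is within $O(|I|/K)+|I\cap B|$ of $|I|\sum_t\alpha_tz_t$.

Finally, choose $K$ so large that $|B|\le\eps n$ and all errors $O(|I|/K)$ above are at most $\eps|I|$.
\end{proof}

\subsection{Removing Alternation}\label{sec:alternation}

We now certify lower bounds on $\min_X\A(w,X)$.
By Lemma~\ref{lem:estimates}, it suffices to control estimate trees of bounded height.
An annotation lists, for each interval and each height, the matrices that such trees can produce.
An annotation could cheat by listing too few.
Because the summaries of Lemma~\ref{lem:summaries} are convex, an omission violates a linear inequality, and a max-plus automaton can charge for it.

\begin{prop}\label{prop:negation}
If $f$ is tame, then so is $-f$.
\end{prop}
\begin{proof}
We may assume that $f(w)=\min_X\A(w,X)$ and, after an increasing affine change, that the weights of $\A$ lie in $[0,1]$.
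Let $n=|w|$.
For an interval $I$, let $\Est_j(I)$ be the set of root matrices of the estimate trees of height at most $j$ for the words $(u,X)$, where $u$ is the factor of $w$ at $I$ and $X$ is arbitrary.

\para{Claim.}
Given $j$ and a rational $\delta>0$, we can compute an alphabet $\Gamma$, a definable map $\Cl$, and a max-plus automaton $\V\ge0$ over $\Sigma\times\Gamma$ as follows.
The map $\Cl$ assigns to each $(w,Y)$ and each interval $I$ a subset $\Cl(I)$ of a fixed finite set of matrices with finite entries in $[0,1]\cap\QQ$.
\begin{description}
	\item[Soundness] For all $(w,Y)$, all pairwise disjoint intervals $I_k$, and all $U_k\in\Est_j(I_k)$, there are $A_k\in\Cl(I_k)$ with
	$\sum_k\bigl\|U_k-|I_k|A_k\bigr\|\le\delta n+\V(w,Y)$.
	\item[Completeness] Every $w$ has an annotation $Y$ with $\V(w,Y)\le\delta n$ and the following property. For all pairwise disjoint intervals $I_k$ and all $A_k\in\Cl(I_k)$, there are $U_k\in\Est_j(I_k)$ with
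	$\sum_k\bigl\|U_k-|I_k|A_k\bigr\|\le\delta n$.
\end{description}

We prove the claim by induction on $j$.
The set $\Est_0(I)$ is empty unless $I$ is a single position, in which case it depends only on the letter there.
So for $j=0$ we take $\Cl=\Est_0$ and $\V=0$.
For the step, let $\Gamma,\Cl,\V$ satisfy the claim for $j$ and $\delta'=\delta/5$.

\para{Plans.}
A \emph{plan} for $I$ consists of a factorization of $I$ into intervals $J_1,\dots,J_m$, matrices $A_i\in\Cl(J_i)$, and one of three operations.
\begin{itemize}
	\item A \emph{copy} requires $m=1$. Its \emph{result} is $|J_1|A_1$.
	\item A \emph{product} requires $m=2$. Its result is $(|J_1|A_1)\otimes(|J_2|A_2)$.
	\item A \emph{sum} requires that all $A_i$ have the same idempotent support. Its result is $\sum_i|J_i|\widehat A_i$, where $A_i$ is flattened with length $1$.
\end{itemize}
The last two results are those of a product node and a sum node whose children have the matrices $|J_i|A_i$.
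The set $\Est_{j+1}(I)$ arises by the same three operations from matrices in the sets $\Est_j(J_i)$.
For each operation, changing the arguments changes the result by at most the sum of the changes.The \emph{shape} of a plan is its operation together with the one or two supports involved.

We turn plans into runs.
Whether $A\in\Cl(J)$ is decided by a deterministic automaton that reads $(w,Y)$ with $J$ marked.
Label each position with the transition maps of these automata on the unmarked prefix before it and on the unmarked suffix after it.
Call the resulting word $\tilde w$.
Its labels are definable in $(w,Y)$, and $A\in\Cl(J)$ is a regular property of the factor of $\tilde w$ at $J$.
So there is a nondeterministic automaton $\N$ whose accepting runs on the factor of $\tilde w$ at $I$ describe exactly the plans for $I$.
It guesses the shape at the start and keeps it in its state.
It guesses each $A_i$ at the start of $J_i$, and checks it at the end.

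Give $\N$ weights that are pairs of matrices, with $0$ written in place of $-\infty$.
A position weighs $(A_1,0)$ in a copy or in the first factor of a product.
It weighs $(0,A_2)$ in the second factor of a product, and $(\widehat A_i,0)$ in the factor $J_i$ of a sum.
The result of the plan described by $\rho$ is then $\Phi(\wt(\rho))$, where the map $\Phi$ depends only on the shape.
It restores the entries $-\infty$, and returns the first matrix or the max-plus product of the two.
Thus $\Phi$ is positively homogeneous and $2$-Lipschitz.

\para{The new annotation.}
Apply Lemma~\ref{lem:summaries} to $\N$ and $\delta'$.
This gives a further track $Y'$ and polytopes $P(\rho)$ that are definable in $(w,Y,Y')$.
In each polytope, fix a finite set of rational points that comes within $\delta'$ of every point of the polytope.
Let $\Cl'(I)$ consist of the matrices $\Phi(z)$, where $\rho$ is an accepting run on $I$, the map $\Phi$ belongs to its shape, and $z$ is one of the points fixed in $P(\rho)$.
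In these matrices, we replace entries above $1$ by $1$.
This does not increase their distance to any matrix with finite entries in $[0,1]$.
The map $\Cl'$ is definable.

Define
\[
	\V'(w,Y,Y')=\V(w,Y)+2\max\sum_k\dist\bigl(\wt(\rho_k),\,|I_k|\,P(\rho_k)\bigr).
\]
The maximum ranges over all families, the empty one included, of accepting runs $\rho_k$ on pairwise disjoint intervals $I_k$.
For a rational polytope $P$, the function $\dist(\cdot,P)$ is the maximum of finitely many computable rational affine functions $\varphi$, by linear programming duality.
So the $k$th term is the maximum over these $\varphi$ of $\sum_{i\in I_k}\varphi(x_i)$, where $x_i$ is the weight of $\rho_k$ at position $i$.
Choosing the intervals, the runs, and one function $\varphi$ per interval gives a definable family of labelings, with $0$ outside the intervals.
Hence a max-plus automaton computes $\V'$.

\para{Soundness.}
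Let the intervals $I_k$ be disjoint, and let $U_k\in\Est_{j+1}(I_k)$.
Each $U_k$ arises by one operation from matrices in $\Est_j$, and the intervals of all these matrices are disjoint.
Soundness for $j$ replaces them by matrices from $\Cl$ with the same supports.
We obtain accepting runs $\rho_k$ whose results differ from the $U_k$ by at most $\delta'n+\V(w,Y)$ in total.
Move each $\wt(\rho_k)/|I_k|$ to a nearest point of $P(\rho_k)$, and then to a nearest one of the points fixed there.
This gives matrices in $\Cl'(I_k)$ with total error at most $3\delta'n+\V'(w,Y,Y')$.
The argument holds for arbitrary $Y$ and $Y'$.

\para{Completeness.}
Take $Y$ from completeness for $j$, and then $Y'$ from Lemma~\ref{lem:summaries} for the word $\tilde w$.
For disjoint intervals we have $\sum_k\eta(I_k)\le2\delta'n$.
So part (a) of that lemma gives $\V'(w,Y,Y')\le5\delta'n$.

Let $A_k\in\Cl'(I_k)$ come from an accepting run $\rho_k$ and a point $z_k\in P(\rho_k)$.
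By part (b), some run $\rho_k'$ on $I_k$ with the same end states has weight within $\eta(I_k)$ of $|I_k|z_k$.
This run is accepting and has the same shape.
So the results of the $\rho'_k$ differ from the $|I_k|A_k$ by at most $4\delta'n$ in total.
Apply completeness for $j$ to all factors of these plans at once, and then apply their operations.
This gives matrices in $\Est_{j+1}(I_k)$ with total error at most $5\delta'n$, and proves the claim.

\para{The automaton for $-f$.}
Given $\delta$, take $h$ from Lemma~\ref{lem:estimates} with error $\delta$, and apply the claim to $h$ and $\delta$.
Every $U\in\Est_h([1,n])$ satisfies $\val U\ge f(w)$, and some $U$ satisfies $\val U\le f(w)+\delta n$.
By soundness, $\Cl([1,n])$ is never empty.
Let
\[
	\kappa(w,Y)=\max\bigl(0,\ \min\{\val A\mid A\in\Cl([1,n])\}\bigr).
\]
This map is definable, so a max-plus automaton computes $\B(w,Y)=\V(w,Y)-n\kappa(w,Y)$.
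Soundness gives $n\kappa(w,Y)\le f(w)+2\delta n+\V(w,Y)$ for all $Y$.
Completeness gives one $Y$ with $n\kappa(w,Y)\ge f(w)-\delta n$ and $\V(w,Y)\le\delta n$.
Hence $|\min_Y\B(w,Y)+f(w)|\le2\delta n$.
\end{proof}

We can now combine the closure properties.

\begin{thm}\label{thm:tame}
For every series expression $s$, the function $\Log s$ is tame.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:basic} and Propositions~\ref{prop:counting} and~\ref{prop:negation}, tame functions are closed under multiplication by any rational, under $\max_Z f$, and under $\log\sum_Z2^f$.
We argue by induction on $s$.
In each case it suffices to find a tame function within a known constant of $\log s$ on the regular language where $s>0$.

Products, powers, and renamings correspond to sums, scalings, and renamings.
For the other operations, compute $C$ with $|\Log t(w)|\le C|w|$ for each argument $t$.
Let $f_t$ equal $\log t$ where $t>0$, and $-C'|w|$ elsewhere, for a rational $C'\ge C$.
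This function is tame.
Where $t+t'$ is positive, $\max(f_t,f_{t'})$ is within $1$ of its logarithm.
Where $\max_Zt$ is positive, its logarithm is $\max_Zf_t$.
For a sum over a track with alphabet $\Delta$, take $C'\ge C+\log|\Delta|$.
The zeros of $t$ then contribute at most $2^{-C|w|}$ to $\sum_Z2^{f_t}$, which is at most any positive term of $\sum_Zt$.
So $\log\sum_Z2^{f_t}$ is within $1$ of $\log\sum_Zt$ where the latter is finite.

It remains to treat a nonnegative rational series.
Write it as $\sum_Zt(w,Z)$, where $Z$ is a sequence of pairs of matrix indices.
Here $t(w,Z)$ is the product of the selected entries of $\alpha$, the matrices, and $\beta$ if $Z$ is a path, and $0$ otherwise.
On the regular language where $t>0$, the function $\log t$ is a sum of one logarithm per letter, up to a bounded term.
Approximating these finitely many logarithms by rationals shows that $\Log t$ is tame.
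The argument for a sum over a track now applies.
\end{proof}

\begin{rem}
The lower spectral radius alone does not need Sections~\ref{sec:summaries} and~\ref{sec:alternation}.
Cut a nonzero product of $n$ nonnegative $d\times d$ matrices into $m=\lceil n/L\rceil$ pieces of length at most $L$.
The sum of its entries is a sum of $d^{m+1}$ terms, one for each choice of indices at the boundaries of the pieces.
So its logarithm is within $(m+1)\log d$ of a max-plus product of the entrywise logarithms of the pieces, and Proposition~\ref{prop:rates} applies.
\end{rem}

\section{Language Automata with Expectations}\label{sec:expectation}

We finally consider the parameter $0$.
It is harmless at the outside of a stack and makes approximation impossible anywhere else.

\subsection{Outermost Expectations}\label{sec:outer}

We cannot simply replace $\E_0$ by $\E_\theta$ for a small $\theta$.
A single letter can change a tame function by an amount linear in $n$, and $\E_\theta$ ignores constant factors in probabilities.
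We first parse the random trace into independent parts, each of which has only a small influence.

We use the bounded differences inequality~\cite{McD89}.
If $F$ is a function of $m$ independent variables, and changing one variable changes $F$ by at most $c$, then
$\E\exp(t(F-\E F))\le\exp(t^2c^2m/8)$ for all real $t$.

\begin{prop}\label{prop:expectation}
If $f$ is tame and $\M$ is a Markov chain over the same alphabet, then $x_n=\sum_{|w|=n}\M(w)f(w)$ has computable rates.
\end{prop}
\begin{proof}
We may assume that $f(w)=\min_X\A(w,X)$ with weights in $[0,1]$.
By renaming, we may also assume that the letters are the transitions of $\M$.

Let $\sigma(u)$ be the set of supports of the matrices $M(u,X)$.
Then $\sigma$ is a morphism into a finite monoid.
If $\sigma(u)=\sigma(u')$, then
\begin{equation}\label{eq:replace}
	|f(xuy)-f(xu'y)|\le\max(|u|,|u'|).
\end{equation}
Indeed, take an optimal $X$ for one word, and replace its middle part by one that gives the same support on the other word.
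The two middle matrices differ by at most $\max(|u|,|u'|)$.

\para{Parsing the trace.}
In each bottom strongly connected component of $\M$, choose a state $q$.
Let $S_q$ be the finite semigroup of the values of $\sigma$ on nonempty cycles at $q$.
Choose an idempotent $e$ in its minimal ideal, so that $eS_qe$ is a group with identity $e$.
Choose a cycle $z$ at $q$ with $\sigma(z)=e$.

Parse the infinite random trace as $p\,b_1b_2\cdots$.
Here $p$ is the shortest prefix that ends with one of the chosen cycles $z$.
Each \emph{excursion} $b_i$ is the shortest continuation that has the suffix $z$ and satisfies $\sigma(zb_i)=e$.
Note that $z$ itself is a possible excursion.

Every path from $q$ extends to a cycle $u$.
It then extends to $(uz)^t$, where $t$ is the order of $e\sigma(u)e$ in the group, and this word meets both conditions.
The parsing is done by a finite automaton, so its stopping times are hitting times in a finite Markov chain.
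Hence $p$ and all $b_i$ are almost surely finite.
Given $z$, the $b_i$ are independent and identically distributed, with a computable rational mean length $\beta_z\ge1$.

Fix $\eps>0$.
Compute $\ell$ such that, for every chosen $z$, we have $\ell\ge|z|$ and
\[
	\E\bigl[(|z|+|b_1|)\,\mathbf 1_{|b_1|>\ell}\bigr]\le\eps .
\]
Let $\bar b_i=b_i$ if $|b_i|\le\ell$, and $\bar b_i=z$ otherwise.
Given $z$, we view the $\bar b_i$ as independent letters of a finite alphabet, with computable rational probabilities.

\para{Concentration.}
Fix $z$ and words $x,y$, and let
\[
	F_m=f(x\,z\,\bar b_1\cdots\bar b_m\,y).
\]
This is a tame function of the word $\bar b_1\cdots\bar b_m$: an automaton simulates $\A$ on one excursion per step, and on $xz$ and $y$ in its first and last steps.
Every excursion is preceded by $z$.
So by~\eqref{eq:replace}, changing or appending one letter $\bar b_i$ changes the value by at most $2\ell$.
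The bounded differences inequality shows that $(F_m-\E F_m)/m$ tends to $0$ in probability.
Together with Jensen's inequality, it also gives
\[
	0\le\tfrac1\theta\log\E\,2^{\theta F_m}-\E F_m\le\theta\ell^2m\qquad\text{for }\theta>0 .
\]
For rational $\theta$, the function $\theta F_m+\sum_i\log\Pr(\bar b_i)$ is tame.
By Propositions~\ref{prop:counting}, \ref{prop:negation}, and~\ref{prop:rates}, the sequence $\frac1\theta\log\E\,2^{\theta F_m}$ therefore has computable rates.
Since $\theta$ is arbitrary, so has $\E F_m$.
Consecutive terms of this sequence differ by at most $2\ell$, so the rate for one residue class serves for all.
Hence $F_m/m$ converges in probability to a computable constant $v_{x,z,y}$.

\para{Putting the parts together.}
Fix one representative word for each value of $\sigma$.
When $n\ge|p|$, the prefix of length $n$ of the trace has the form $w=p\,b_1\cdots b_{m'}\,r$, where $r$ is a proper prefix of the next excursion.
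Let $x$ and $y$ be the representatives of $\sigma(p)$ and $\sigma(r)$, and let $m=\lfloor n/\beta_z\rfloor$.
Note that $\sigma(xz)=\sigma(p)$.

Replace $p$ by $xz$ and $r$ by $y$, and add or remove excursions so that exactly $b_1,\dots,b_m$ remain.
By~\eqref{eq:replace} and the strong law of large numbers, this almost surely changes $f$ by $o(n)$.
Replacing each $b_i$ by $\bar b_i$ almost surely changes it by at most $\eps n+o(n)$, by the choice of $\ell$.
There are finitely many triples $(x,z,y)$, so the convergence of $F_m/m$ holds for all of them simultaneously.
As $0\le f(w)/n\le1$, we conclude that $x_n/n$ is within $\eps+o(1)$ of the expectation of $v_{x,z,y}/\beta_z$, taken as $0$ while $n<|p|$.

The triple $(x,z,y)$ is a function of the state at time $n$ of a computable finite Markov chain with rational probabilities.
Its distribution therefore converges along the residue classes of a computable period, to computable rational limits.
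Hence $(x_n)$ has computable rates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
Apply Proposition~\ref{prop:expectation} to $\Log s$, which is tame by Theorem~\ref{thm:tame}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(i)]
View a run $\rho$ as a track over the alphabet of transitions of $\T$.
The masses of the $w_i$ and of $\rho$ are nonnegative rational series, where a track that is not a run on $(w_1,\dots,w_k)$ has mass $0$.
If $D$ is a common denominator of the weights, then $2^{\wt(\rho)}$ is the power $1/D$ of a one-state rational series.

Suppose that $2^F$ is a series expression and $m$ is one of the masses.
Then, for $\theta\in\QQ\setminus\{0\}$,
\[
	2^{\E_\theta[F]}=\Bigl(\sum m\cdot(2^F)^\theta\Bigr)^{1/\theta}
	\qquad\text{and}\qquad
	2^{\E_{\pm\infty}[F]}=\Bigl(\max\ m^0\cdot(2^F)^{\pm1}\Bigr)^{\pm1}
\]
are positive series expressions.
Here $m^0$ is the indicator of $m>0$, by our convention on powers.
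So the aggregators with nonzero parameters together compute $\Log s$ for a series expression $s$.

The remaining aggregators are the outermost ones.
They form one expectation over a product of copies of $G$, joined by $\T$ if $\theta_{k+1}=0$.
This product is a Markov chain, over a one-letter alphabet if no aggregator remains.
Theorem~\ref{thm:series} applies.
\end{proof}

\subsection{Inner Expectations}

An inner expectation can compute the acceptance probability of a probabilistic automaton.
Any outer aggregator with a nonzero parameter then optimizes this probability, because fixing a finite prefix costs nothing in the long run.

We use the following theorem of Condon and Lipton~\cite{CL89}; see also~\cite[Cor.~3.4]{MHC03}.
Let $v$ be the supremum of the acceptance probabilities of a probabilistic finite automaton with rational probabilities.
Under the promise that $v\ge9/10$ or $v\le1/10$, it is undecidable which of the two holds.

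\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(ii)]
Let $i<j$ satisfy $\theta_i\ne0$ and $\theta_j=0$.
Take a probabilistic automaton over $\Sigma_0$, and let $D$ be a common denominator of its probabilities.
By adding an end letter and two sinks, we may assume that its only accepting state is absorbing.
Write $a(u)$ for the probability of accepting $u$.

Let $\Sigma=\Sigma_0\times\{1,\dots,D\}$, and let $G$ emit independent uniform letters.
The system $\T$ simulates the automaton on the first components of $w_i$.
If $j\le k$, it is deterministic and resolves the random choices by the second components of $w_j$.
If $j=k+1$, it makes these choices itself.
Transitions that leave the accepting state weigh $\sgn(\theta_i)$, and all others weigh $0$.

Every aggregator except the $i$th and the $j$th acts on a function that is constant in its variable, and has no effect.
The $j$th aggregator returns $\sgn(\theta_i)F_n(w_i)$, where $F_n(w_i)$ is the sum of $a(u)$ over the prefixes $u$, of lengths $0,\dots,n-1$, of the first components of $w_i$.
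Thus
\[
	\ELA_n(G)=\sgn(\theta_i)\,\E_{|\theta_i|}[F_n].
\]
We always have $F_n\le vn$.
For a fixed word $u$, we have $F_n\ge(n-|u|)\,a(u)$ with probability at least $|\Sigma_0|^{-|u|}$.
This probability does not depend on $n$, so $\E_{|\theta_i|}[F_n]\ge n\,a(u)-O(1)$.
Hence $\ELA_n(G)/n$ converges to $\sgn(\theta_i)\,v$.
An approximation within $1/3$ would decide the promise problem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We extended the aggregators of quantitative language automata to the entropic family and allowed them to alternate freely, with the long-run limit taken last.
On finite-state systems with rational data, approximate evaluation is solvable exactly when all expectations come first.
The underlying theorem on series expressions also computes, to any precision, the lower spectral radius of nonnegative rational matrices.

Several questions remain.
Each use of Proposition~\ref{prop:negation} nests a number of automata constructions that depends on the input and the precision, so our general algorithm shows computability and is not practical.
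We do not know the complexity of approximating the lower spectral radius of nonnegative matrices.
We have also not treated a semantics in which the limit is taken along each infinite trace.
There, Hausdorff dimension is a natural candidate for the role that counting plays here.

\end{document}
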